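# Linear Speedup or Linear Slowdown: The Round Complexity of Noisy Sign Compression with Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding symmetric noise before taking signs lets federated learning match the uncompressed convergence rate, as Tang, Wang and Chang showed for a server that averages the signs. We determine how much of this guarantee survives when the server returns only the majority vote. With $n$ clients, dimension $d$ and target gradient norm $\varepsilon$, symmetric noise multiplies the optimal number of rounds by $\Theta(\kappa^2)$, where
$$\kappa=\min\Big\{n,\ \frac{\ell}{\log(2+n/\ell)}\Big\},\qquad \ell=\log(d/\varepsilon).$$
This holds in high dimension against every algorithm, even if the shape and scale of the noise are chosen adaptively. At high accuracy, $n$ clients are therefore $n$ times slower than one. If every local objective is as smooth as their average, the penalty becomes additive, and we determine it as well. Finally, randomly off-centre uniform noise turns a single majority vote into an exactly unbiased gradient estimate and restores the uncompressed rate.

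## 1 Introduction

Consider $n$ clients and a server that jointly solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $f$ is $L$-smooth, possibly non-convex, and has initial gap at most $\Delta$. Sign-based methods send one bit per coordinate, but plain signs are biased when the $f_i$ differ.

The $z$-SignFedAvg framework [1] controls this bias by adding symmetric noise before the sign. With uniform noise and bounded stochastic gradients, averaging the signs finds an $\varepsilon$-stationary point in $O(\Delta Ld/(n\varepsilon^4))$ rounds. The factor $1/n$ is the *linear speedup*.

Two methods with which [1] compares itself [3, 4] also compress the downlink, by broadcasting only the majority of the signs. Their guarantees are slower and have no linear speedup. One might hope to close this gap with a better noise shape, or with an adaptive noise scale such as the Plateau criterion of [1]. We show that neither can do so.

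**An example with three clients.** Suppose the stochastic gradients take values $\pm1$, with means $p_1,p_2,p_3$. Any symmetric noise then just multiplies these means by some $\rho\in[0,1]$. The vote has mean $(\rho(p_1+p_2+p_3)-\rho^3p_1p_2p_3)/2$. For $p=(-\frac12,0,\frac12)+\mu(10,-16,9)$, the average gradient is $\mu$, but the vote has mean
$$\mu(3\rho-4\rho^3)/2+O(\mu^2).$$
To first order this is at most $|\mu|/2$ in absolute value for every $\rho$. A single client would give $\mu$. Heterogeneity has hidden the gradient behind a Chebyshev polynomial.

**Main contributions.**

(1) **A lower bound for all symmetric noise.** Every algorithm needs $\Omega(\kappa^2\Delta Ld/(n\varepsilon^4))$ votes. When $\ell\ge n$, this is $\Omega(n\Delta Ld/\varepsilon^4)$.

(2) **Matching upper bounds.** The bound is attained throughout the transition from speedup to slowdown. If each $f_i$ is $L$-smooth, as in [1], the complexity is $\Theta(\Delta Ld/(n\varepsilon^4)+\kappa^2d/(n\varepsilon^2))$.

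(3) **An unbiased majority vote.** With off-centre noise, SGD driven by the vote attains the optimal $\Theta(\Delta Ld/(n\varepsilon^4))$ rounds, without error feedback or gradient tracking.

**Organization.** Section 2 studies a single vote. Section 3 gives the algorithm and the complexity bounds, and Section 4 concludes. All proofs are in the appendix.

**Notations.** The number of clients $n=2h+1\ge3$ is odd. We write $x(j)$ for a coordinate, $\|\cdot\|$ for the Euclidean norm, $\bar p$ for the mean of $p\in\mathbb R^n$, and $e_j$ for the $j$-th elementary symmetric polynomial. Sign acts coordinatewise, and $\mathrm{Sign}(0)$ is a fair coin. The letters $c,C$ denote positive absolute constants that may change between lines.

### 1.1 Related works

**Majority vote.** Bernstein et al. [2] obtained a speedup for homogeneous clients with symmetric unimodal gradient noise. Chen et al. [3] handled heterogeneous clients by injecting symmetric noise, with rate $O(d^{3/4}T^{-1/4})$ in a mixed metric. Like us, they assume smoothness of the average and a coordinatewise gradient bound. Jiang et al. [5] proved an $\ell_1$ bound $O(\sqrt{d/T}+d/\sqrt n)$ for majority vote, which does not vanish with $T$. With a randomized server they obtained $O((d/T)^{1/4})$ in $\ell_2$, which does not improve with $n$.

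The closest negative result is a three-client example of Jiang, Li and Zhang [6], for one algorithm at one noise scale. They avoid the bias by tracking the gradient at the server, and error feedback [7] is another remedy. Both lie outside our model.

**Lower bounds.** Our hard function builds on the chains of Carmon et al. [8] and the gates of Arjevani et al. [9]. Related bounds concern worst-case compressors [10], convex problems under information constraints [11], and zeroth-order oracles [12].

**Tools.** The Chebyshev construction is the equality case of Bernstein's polynomial inequality, and the matching linear estimator is Richardson extrapolation. Lemma 2 uses a bound on $e_j$ of the kind in [14], and a growth inequality for algebraic functions in the spirit of [15]. The algorithm for smooth clients uses the multilevel idea of [16]. We prove the versions we need.

## 2 Majority vote with symmetric and off-centre noise

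**Definition 1 (vote polynomial).** For $p\in[-1,1]^n$, let $M(p)$ be the expected majority of $n$ independent signs with means $p_1,\dots,p_n$.

The Fourier expansion of majority [13, Section 5.3] gives
$$M(p)=\sum_{j\text{ odd}}\hat M_je_j(p),\qquad \hat M_1=4^{-h}\binom{2h}{h},\qquad \hat M_{2i+1}=(-1)^i\hat M_1\binom hi\Big/\binom{2h}{2i}.$$
These formulas and Parseval's identity imply
$$(2n)^{-1/2}\le\hat M_1\le n^{-1/2},\qquad \hat M_1/|\hat M_{2i+1}|\le n^i/i!,\qquad |\hat M_j|\le(j/n)^{j/2}.\tag{2}$$

**Key observation.** Let the clients hold independent random numbers in $[-1,1]$ with means $p_i$. Under uniform noise on $[-1/\rho,1/\rho]$, where $0<\rho\le1$, the vote has mean $M(\rho p)$. If the numbers are $\pm1$-valued, then *every* symmetric noise $\xi$ gives mean $M(\rho p)$, with $\rho=\mathbb E\,\mathrm{Sign}(1+\xi)\in[0,1]$. The task is thus to recover the slope $n\hat M_1\bar p$ of $\rho\mapsto M(\rho p)$ at zero from noisy values on $[0,1]$.

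Our first lemma shows that $k$ heterogeneous clients can weaken the signal by a factor $k$ at all noise levels at once.

**Lemma 1.** For each odd $k\le n$ there are $\gamma,\Lambda\in\mathbb R^n$ with $\bar\gamma=0$ and $\bar\Lambda=1$ such that the following holds. If $|\alpha|,|\mu|\le(k/(45n))^{5k}$ and $p=\gamma+\alpha\mathbf 1+\mu\Lambda$, then $p\in[-1,1]^n$ and, for all $\rho\in[0,1]$,
$$|M(\rho p)|\le\tfrac12,\qquad |\partial_\mu M(\rho p)|\le2\sqrt n/k.$$

The second lemma will show that this is the worst that can happen. Put $\mathcal P=\{p\in[-1,1]^n:|\sum_ip_i|\le n^{1/3}\}$, and let $\|H\|_*$ be the maximum of $|H(\rho)|$ over complex $|\rho|\le1/8$.

**Lemma 2.** Let $p,p'\in\mathcal P$ and $H(\rho)=M(\rho p)-M(\rho p')$.

(a) $\|H\|_*\le C\|p-p'\|$.

(b) For an integer $1\le k\le n/8$, put $m=4k+2$ and $\rho_l=\frac18\sqrt{l/m}$. Then
$$\|H\|_*\le C^k\Big(\max_{1\le l\le m}|H(\rho_l)|+(k/n)^{k/6}\Big).$$

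Now drop symmetry. For $a\ge0$ and $b=\pm1$, let each client add an independent copy of $b\xi$, where $\xi$ is uniform on $[-1-2a,1]$. Client $i$ then sends $b$ with probability $(1+bp_i)/(2+2a)$. Let $P_a^b(p)$ be the probability that the vote equals $b$, and define the density $\pi_n(a)=\sqrt n/(1+\sqrt n\,a)^2$ on $[0,\infty)$.

**Lemma 3.** For every $p\in[-1,1]^n$,
$$\sum_ip_i=(n-1)\int_0^\infty\big(P_a^{+}(p)-P_a^{-}(p)\big)\,da-M(p).\tag{3}$$
If $n\ge7$, then also $\int_0^\infty P_a^b(p)\,\pi_n(a)^{-1}da\le C(1/n+\sqrt n\,\bar p^2)$.

## 3 Round complexity of majority vote

**Assumption 1.**

- A.1 In each round the clients independently draw fresh stochastic gradients $g_i(x)\in[-1,1]^d$ with $\mathbb Eg_i(x)=\nabla f_i(x)$.
- A.2 The gradient $\nabla f$ is $L$-Lipschitz.
- A.3 $f(0)-\inf f\le\Delta$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz.

In each round, a *voting algorithm* chooses a point $x$ and a noise law $\nu$ on $\mathbb R$. It observes
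$$v=\mathrm{Sign}\Big(\sum_{i=1}^n\mathrm{Sign}(g_i(x)+\xi_i)\Big),\qquad \xi_i(j)\sim\nu\ \text{ i.i.d.}\tag{4}$$
Its choices and its output $\hat x$ may depend arbitrarily on past votes and on its own random seed. Clients sharing that seed can all run it, so only $d$ bits travel each way. It is *symmetric* if every chosen $\nu$ is symmetric about zero. This covers the $z$-distributions of [1] at all scales, as well as zero noise.

The *round complexity* is the least number of rounds with which some algorithm achieves $\Pr(\|\nabla f(\hat x)\|\le\varepsilon)\ge1/2$ on every instance. For a large absolute constant $C_0$, we work in the regime
$$K:=\Delta L/\varepsilon^2\ge C_0,\qquad \varepsilon\le1/(C_0n),\qquad d\ge C_0K\big(K+\log(1/\varepsilon)\big).\tag{5}$$
With $\ell$ and $\kappa$ as in the abstract, (5) gives $1\le\kappa\le n$.

### 3.1 Case 1: symmetric noise

**Theorem 1.** In regime (5), the round complexity of symmetric voting algorithms is

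(a) $\ \Theta\Big(\kappa^2\,\dfrac{\Delta Ld}{n\varepsilon^4}\Big)$ under Assumption 1;

(b) $\ \Theta\Big(\dfrac{\Delta Ld}{n\varepsilon^4}+\dfrac{\kappa^2d}{n\varepsilon^2}\Big)$ under Assumptions 1 and 2.

The constants are absolute, and uniform noise suffices for both upper bounds.

**Corollary 1 (linear slowdown).** If also $\log(d/\varepsilon)\ge n$, the two complexities are $\Theta(n\Delta Ld/\varepsilon^4)$ and $\Theta(\Delta Ld/(n\varepsilon^4)+nd/\varepsilon^2)$.

**When does the penalty appear?** For $\ell\le\sqrt n$ we have $\kappa=\Theta(\log(d/\varepsilon)/\log n)$. The penalty is thus bounded while $d/\varepsilon$ is polynomial in $n$, and it reaches order $n^2$ when $d/\varepsilon$ is exponential in $n$.

**Relationship to [1].** Part (b) uses client-wise smoothness, as [1] does. Taking $K=C_0$ shows that the bound $O(\Delta Ld/(n\varepsilon^4))$ can fail for majority vote by a factor of order $n^2$, even under that assumption. The instances for the additive term are convex. The instances for part (a) have clients much less smooth than their average, and part (b) shows that Assumption 2 must indeed fail there.

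### 3.2 Case 2: off-centre noise

Sampling the integral in (3) gives the following method.

> **Algorithm 1 (OffsetVoteSGD).** Start at $x_0=0$. For $t=0,\dots,T-1$:
>
> 1. From the shared seed, independently draw $b$ uniformly from $\{-1,0,1\}$ and $a\sim\pi_n$.
> 2. **On clients:** send $\mathrm{Sign}(g_i(x_t)+\xi_i)$. The noise is uniform on $[-1,1]$ if $b=0$, on $[-1-2a,1]$ if $b=1$, and on $[-1,1+2a]$ if $b=-1$.
> 3. **On server:** broadcast the majority vote $v$.
> 4. **On clients:** if $b=0$, set $G=-3v/n$. Otherwise set $G(j)=\dfrac{3b(n-1)}{n\,\pi_n(a)}\mathbf 1\{v(j)=b\}$. Update $x_{t+1}=x_t-\eta G$.

**Theorem 2.** Under Assumption 1, for $n\ge7$ and all $d,T$, Algorithm 1 with $\eta=\min\{c/(L\sqrt n),\sqrt{\Delta n/(LdT)}\}$ satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le C\Big(\sqrt{\frac{\Delta Ld}{nT}}+\frac{\sqrt n\,\Delta L}{T}\Big).$$
In regime (5), the round complexity of unrestricted voting algorithms is $\Theta(\Delta Ld/(n\varepsilon^4))$, with or without Assumption 2. The lower bound holds even if the algorithm sees all stochastic gradients uncompressed.

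### 3.3 Comparison of Case 1 and Case 2

The table gives round complexities in units of $d/(n\varepsilon^2)$.

| Observation | Assumption 1 | Assumptions 1 and 2 |
|---|---|---|
| Uncompressed gradients, or averaged signs as in [1] | $\Theta(K)$ | $\Theta(K)$ |
| Majority vote, symmetric noise | $\Theta(K\kappa^2)$ | $\Theta(K+\kappa^2)$ |
| Majority vote, off-centre noise | $\Theta(K)$ | $\Theta(K)$ |

## 4 Conclusion

We have determined, up to constants, the cost of combining symmetric noise with majority vote. Moving the noise off centre removes that cost. The lower bounds concern one stochastic gradient per client per round and a noise law common to all clients. They do not cover multiple local steps or client-specific noise. The constants are not optimized, and we make no empirical claims.

# Appendix

## A Detailed theoretical results

**Lemma 4 (extrapolation).** For each odd $D$ there is a function $Q_D$ on $[-1,1]^n$ with the following properties.

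- One vote with symmetric uniform noise gives an unbiased estimate of $Q_D(p)$, of magnitude at most $CD/\sqrt n$.
- $Q_n(p)=\bar p$.
- With $H(\rho)=M(\rho p)-M(\rho p')$,
$$|(Q_D(p)-\bar p)-(Q_D(p')-\bar p')|\le C2^{-D}\|H\|_*/\sqrt n.$$

Call $x$ *regular* if $(\partial_jf_i(x))_{i\le n}\in\mathcal P$ for every coordinate $j$.

**Lemma 5 (gradient estimation).** Assume (5) and let $N\ge\kappa$ be an integer. At a regular point, $CN$ rounds with symmetric uniform noise estimate $\nabla f$ with root mean squared error at most $C\kappa\sqrt{d/(nN)}+\varepsilon/\sqrt d$.

**Lemma 6 (from information to rounds).** Assume (5), and let $1/n\le I\le6n$. Suppose that choosing $(x,\nu)$ returns a sample from a law $\mathsf P^\nu_{\nabla f(x)}$, where
$$\mathrm{KL}(\mathsf P^\nu_g\,\|\,\mathsf P^\nu_{g'})\le I\|g-g'\|^2\quad\text{whenever }\|g\|_\infty,\|g'\|_\infty\le e^{-\ell/4}.$$
Then any algorithm that succeeds with probability $1/2$ on every $f$ satisfying A.2, A.3 and $\sup_x\|\nabla f(x)\|_\infty\le e^{-\ell/4}$ needs at least $cKd/(I\varepsilon^2)$ rounds.

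## B Proofs

### B.1 Proof of Lemma 1

Put $\gamma_i=(i-\frac{k+1}2)/k$ for $i\le k$, and $\gamma_i=\Lambda_i=0$ for $i>k$. Since $-\gamma$ is a permutation of $\gamma$ and $M$ is odd and symmetric, $M(\rho\gamma)=0$.

Write the Chebyshev polynomial as $\mathsf T_k(\rho)=\sum_{j\text{ odd}}\tau_j\rho^j$. Then $|\tau_1|=k$ and $\sum_j|\tau_j|\le(1+\sqrt2)^k\le3^k$. Define
$$R(x)=n\sum_{j\le k,\ j\text{ odd}}\frac{\tau_j\hat M_1}{\tau_1\hat M_j}\,x^{k-j},\qquad \Lambda_i=\frac{R(-\gamma_i)}{\prod_{l\le k,\,l\ne i}(\gamma_l-\gamma_i)}\quad(i\le k).$$
The $\mu$-derivative of $\prod_{i\le k}(x+\gamma_i+\mu\Lambda_i)$ at $\mu=0$ has degree at most $k-1$ in $x$. It agrees with $R$ at the $k$ points $-\gamma_i$, so it equals $R$. Comparing coefficients gives $\sum_i\Lambda_i=n$ and
$$\partial_\mu M(\rho(\gamma+\mu\Lambda))\big|_{\mu=0}=n\hat M_1\mathsf T_k(\rho)/\tau_1 .$$
This is at most $\sqrt n/k$ in absolute value.

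Next we bound $\Lambda$. For $i\le k$ we have $n^i/i!\le(en/k)^k$, so (2) gives $|R|\le n(3en/k)^k$ on $[-1,1]$. Also
$$\sum_{i\le k}\prod_{l\ne i}|\gamma_l-\gamma_i|^{-1}=\frac{(2k)^{k-1}}{(k-1)!}\le(2e)^k.$$
Hence $\|\Lambda\|_1\le nB$, where $B=(45n/k)^k\ge45n$.

For $|\alpha|,|\mu|\le B^{-5}$ it follows that $\|p-\gamma\|_1\le2nB^{-4}\le1/2$, so $p\in[-1,1]^n$. Since $M$ is multi-affine and bounded by $1$ on the cube, its first and second partial derivatives are bounded by $1$ there. Thus $|M(\rho p)|\le1/2$. Moreover, $\partial_\mu M(\rho p)$ differs from its value at $p=\gamma$ by at most $\|\Lambda\|_1\|p-\gamma\|_1\le2n^2B^{-3}\le\sqrt n/k$. ∎

### B.2 Proof of Lemma 2

**(a)** Let $w\in\mathbb C^n$ satisfy $|\sum_iw_i|\le\sqrt n$ and $\|w\|\le\sqrt n/2$. Apply Cauchy's estimate to $\prod_i(1+w_iy)$ on the circle $|y|=2\sqrt{j/n}$, using $|1+x|\le\exp(\mathrm{Re}\,x+|x|^2/2)$. With (2), this gives
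$$|\hat M_je_j(w)|\le2^{-j}e^{j/2+2\sqrt j}.$$
The right side is summable, so $|M(w)|\le C$.

This applies to $w=\rho(p+\zeta u)$ for $p\in\mathcal P$, $|\rho|\le1/8$, $\|u\|=1$ and $|\zeta|\le1$. Cauchy's estimate in $\zeta$ bounds every directional derivative of $p\mapsto M(\rho p)$ on the convex set $\mathcal P$, which proves (a).

**(b) Step 1: an algebraic approximation.** Let $\omega=\|p\|^2/n\in[0,1]$ and $\lambda=1-\omega\rho^2$. We show that there is a polynomial $P$ of degree at most $k$ such that
$$|M(\rho p)-\rho P(\rho^2)\lambda^{-k-1/2}|\le C^k(k/n)^{k/6}\qquad(|\rho|\le1/8).\tag{6}$$

For an odd integer $S$, $\mathrm{Sign}(S)=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\sin S\theta}{\sin\theta}\,d\theta$. Taking expectations and substituting $\tan\theta=s/\sqrt n$ gives
$$M(\rho p)=\int_{\mathbb R}\frac{\Phi(s)-\Phi(-s)}{2\pi \mathrm is}\,ds,\qquad \Phi(s)=\Big(1+\frac{s^2}n\Big)^{-\frac{n+1}2}\prod_{l=1}^n\Big(1+\frac{\mathrm i\rho p_ls}{\sqrt n}\Big).\tag{7}$$
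This is a polynomial identity in $\rho$, so it holds for complex $\rho$.

Put $s_1=k^{1/3}n^{1/6}\le\sqrt n/2$ and $\Psi(s)=\Phi(s)e^{\lambda s^2/2}=\sum_jc_j(\rho)s^j$. For complex $|s|\le s_1$, expanding the logarithms gives
$$|\log\Psi(s)|\le C\big(|s|n^{-1/6}+|s|^2/n+|s|^3/\sqrt n+|s|^4/n\big)\le Ck.$$
Hence $|c_j|\le C^ks_1^{-j}$. Since $\Psi$ is an even function of $s$ times a function of $\rho s$, each $c_j$ is a polynomial in $\rho$ of degree at most $j$, with the parity of $j$.

For real $s=u\sqrt n$, the AM–GM inequality gives
$$\prod_l|1+\mathrm i\rho p_lu|^2\le(1+\bar p^2+u^2/32)^n\le4(1+u^2/32)^n.$$
Therefore $|\Phi(s)|\le2e^{-s^2/5}$ for $|u|\le1$, and $|\Phi(s)|\le2e^{-n/4}/|u|$ for $|u|>1$.

Let $\tilde\Phi(s)=e^{-\lambda s^2/2}\sum_{j\le k}c_js^j$. For all real $s$,
$$|\Phi(s)\mathbf 1\{|s|\le\sqrt n\}-\tilde\Phi(s)|\le C^k(|s|/s_1)^{k+1}e^{-s^2/5}.$$
For $|s|\le s_1/2$ this is the Taylor remainder. For larger $|s|$, each of the two terms satisfies the bound separately. Replacing $\Phi$ by $\tilde\Phi$ in (7) therefore costs at most
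$$(C\sqrt k/s_1)^k+Ce^{-n/4}\le C^k(k/n)^{k/6},$$
where we used $(n/k)^k\le e^n$. The resulting Gaussian integral is a linear combination of $c_j(\rho)\lambda^{-j/2}$ over odd $j\le k$. This has the form required in (6).

**Step 2: growth of a difference of approximants.** Put $t=\rho^2$, and let
$$A(\rho)=\rho\big[P_1(t)(1-\omega t)^{-k-1/2}-P_2(t)(1-\omega't)^{-k-1/2}\big]$$
be the difference of the approximants for $p$ and $p'$. Define
$$r=\sqrt{\frac{1-\omega t}{1-\omega't}},\qquad y=\frac t{1-\omega't},\qquad \zeta=\frac{2y}{1+r}.$$
Then $r=1-(\omega-\omega')\zeta/2$ and $y=\zeta(1+r)/2$ are polynomials in $\zeta$ of degrees at most $1$ and $2$. Since $(1-\omega't)^{-1}=1+\omega'y$, each $\tilde P_i=P_i(t)(1-\omega't)^{-k}$ is a polynomial in $y$ of degree at most $k$. Consequently
$$\rho^{-1}A(\rho)\,(1-\omega't)^{1/2}\,r^{2k+1}=\tilde P_1-\tilde P_2\,r^{2k+1}$$
is a polynomial in $\zeta$ of degree at most $4k+1=m-1$.

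For $|t|\le1/64$ we have $|r|,|1-\omega't|\in[\frac12,2]$ and $|\zeta|\le1$. On $[0,1/64]$ we have $d\zeta/dt\ge1/2$, so the images of the nodes $\rho_l$ are spaced at least $1/(128m)$ apart. Lagrange interpolation at these images has norm at most $(512m)^{m-1}/(m-1)!\le C^k$ on the unit disc. As $\rho_l\ge1/(8\sqrt m)$, we obtain $\|A\|_*\le C^k\max_l|A(\rho_l)|$. Together with (6), this proves (b). ∎

### B.3 Proof of Lemma 3

Both sides of (3) are multi-affine in $p$, so it suffices to check $p\in\{\pm1\}^n$. Both sides are odd, so we may assume that $p$ has $m\ge h+1$ positive entries. Then $P_a^-=0$ and $M(p)=1$.

Let $U$ be the $(h+1)$-st smallest of $m$ independent uniform variables on $[0,1]$. Then $P_a^+=\Pr(U\le1/(1+a))$ and $U\sim\mathrm{Beta}(h+1,m-h)$. Hence
$$\int_0^\infty P_a^+\,da=\mathbb E[1/U]-1=(m-h)/h.$$
The right side of (3) is $2(m-h)-1=2m-n$, as required.

For the second claim, put $\mu=|\bar p|$. The range $a\le\mu$ contributes at most $(1+\sqrt n\mu)^3/n$. For $a\ge\mu$, write $1+a=(1+\mu)(1+u)$ and $x=\sqrt n\,u$.

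The number $X$ of clients sending $b$ has mean at most $n\lambda/2$, where $\lambda=1/(1+u)$. By AM–GM, $\mathbb E\,t^X\le(1+(t-1)\lambda/2)^n$ for $t\ge1$. Taking $t=(2-\lambda)/\lambda$ gives
$$P_a^b\le\Big(1+\frac{u^2}{1+2u}\Big)^{-n/2}\le\Big(1+\frac{x^2}{7(1+2x)}\Big)^{-7/2}\le C(1+x)^{-7/2}.$$
The middle step is Bernoulli's inequality with exponent $n/7\ge1$. Since $a\le\mu+2u$ and $da\le2\,du$, this range contributes at most
$$\frac Cn\int_0^\infty\frac{(1+\sqrt n\mu+2x)^2}{(1+x)^{7/2}}\,dx\le\frac{C(1+\sqrt n\mu)^2}n .$$
Finally, $(1+\sqrt n\mu)^3/n\le4(1/n+\sqrt n\mu^2)$ because $\mu\le1$. ∎

### B.4 Proof of Lemma 4

Let $r_l=\cos(l\pi/D)>0$ for $0\le l\le(D-1)/2$. Lagrange interpolation of $P(\rho)/\rho$ in the variable $\rho^2$ gives weights $w_l$ such that $P'(0)=\sum_lw_lP(r_l)$ for every odd polynomial $P$ of degree at most $D$. The weights alternate in sign, because $0$ lies to the left of all nodes. Taking $P=\mathsf T_D$, for which $P(r_l)=(-1)^l$, shows that $\sum_l|w_l|=D$.

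Set
$$Q_D(p)=\frac{32}{n\hat M_1}\sum_lw_l\,M(r_lp/32).$$
Then $Q_n(p)=\bar p$. To estimate $Q_D$, draw $l$ with probability $|w_l|/D$, take a vote $v$ at $\rho=r_l/32$, and return $32D\,\mathrm{Sign}(w_l)\,v/(n\hat M_1)$.

The Taylor tail of $H$ beyond degree $D$ is at most $4^{-D}\|H\|_*$ on $|\rho|\le1/32$. The difference in the last claim is therefore at most $32D\,4^{-D}\|H\|_*/(n\hat M_1)$. ∎

### B.5 Proof of Lemma 5

The same rounds serve all coordinates, so fix one coordinate, with vector $p\in\mathcal P$. If $\kappa\ge cn$, average $N$ estimates of $Q_n(p)=\bar p$.

Otherwise $\kappa=\ell/\log(2+x)$ with $x=n/\ell$, and $x$ is large because $x\log(2+x)=n/\kappa>1/c$. Put $k=\lceil12\kappa\rceil$. For small $c$ we have $k\le n/8$ and $n/k\ge x\log(2+x)/13\ge\sqrt{2+x}$. Hence
$$(k/n)^{k/6}\le e^{-\ell}=\varepsilon/d.$$

Take $\lceil N/m\rceil$ votes at each node $\rho_l$ of Lemma 2(b). Let $Z$ be the largest error of the $m$ empirical means, so that $\mathbb EZ^2\le m^2/N$. Choose $p'\in\mathcal P$ to minimize the largest deviation of $M(\rho_lp')$ from these means. Then $\max_l|H(\rho_l)|\le2Z$.

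Next, let $\hat Q$ be the average of $N$ estimates of $Q_D(p)$, and return
$$\hat Q+\bar p'-Q_D(p').$$
Choose the odd integer $D\le Ck$ so large that the factor $2^{-D}$ in Lemma 4 cancels the factor $C^k$ in Lemma 2(b). The error is then at most
$$|\hat Q-Q_D(p)|+(2Z+\varepsilon/d)/\sqrt n.$$
Its root mean square is at most $C\kappa/\sqrt{nN}+\varepsilon/d$. Summing squares over the coordinates proves the lemma. ∎

### B.6 Proof of Lemma 6

We build a chain of $J=\lfloor cK\rfloor$ links. Each link opens only after the algorithm finds a new random direction in a shared block of at least $d/2$ coordinates.

**Finding one direction.** Let $w$ be uniform on $\{\pm m^{-1/2}\}^m$, with $m\ge8000$. By Hoeffding's inequality, a fixed vector $\varphi$ in the unit ball has $\langle w,\varphi\rangle\ge0.1$ with probability at most $e^{-m/200}$.

Suppose an algorithm receives $N$ adaptive observations and names $N$ vectors in the unit ball. Suppose each observation, given the past, has KL divergence at most $\beta$ from a reference law that does not depend on $w$. We claim that
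$$\log N\le\frac m{400},\ \ N\beta\le\frac m{8000}\quad\Longrightarrow\quad\Pr\big(\text{some named }\varphi\text{ has }\langle w,\varphi\rangle\ge0.1\big)\le0.1.\tag{8}$$
Under the reference laws the event has probability at most $e^{-m/400}$. By the chain rule and data processing for KL divergence, its true probability is at most $(N\beta+\log2)\cdot400/m\le0.1$.

**Blocks.** On a block $y\in\mathbb R^m$, put
$$q(y)=\frac1m\sum_j\log\cosh(\sqrt m\,y(j)),\qquad r_w(y)=\langle w,\nabla q(y)\rangle\in[-1,1],$$
where $w\in\{\pm m^{-1/2}\}^m$ or $w=0$. The gradients of $q$ and $r_w$ have entries bounded by $m^{-1/2}$, and their Hessians have norm at most $1$. For $w\ne0$,
$$\lambda\ge1,\quad\|\nabla q(y)-\lambda\nabla r_w(y)\|\le0.01\quad\Longrightarrow\quad r_w(y)>1/2.\tag{9}$$
To see this, put $\tau_j=\mathrm{Sign}(w(j))\tanh(\sqrt m\,y(j))$. Then $r_w$ is the mean of the $\tau_j$, and the squared norm in (9) is the mean of $(\lambda(1-\tau_j^2)-\tau_j)^2$. This term is at least $0.01$ whenever $\tau_j\le0.55$. So at most a fraction $0.01$ of the indices have $\tau_j\le0.55$, and $r_w\ge0.99\cdot0.55-0.01>1/2$.

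**The function.** Split the coordinates into blocks $z_1,\dots,z_J$ of size $m=\lfloor d/(2J)\rfloor$ and a remaining block $y$ of size at least $d/2$. Draw independent uniform normalized sign vectors $w_1,\dots,w_{2J}$ of the appropriate lengths, and put
$$s_k=r_{w_{2k-1}}(y),\qquad t_k=r_{w_{2k}}(z_k).$$
Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\chi_i(t)=\chi(10t-i)$ and $\psi(t)=\int_0^t\chi_1$. With the convention $\chi_4(t_0)=1$, define
$$b_k=\chi_4(t_{k-1})\Big[1-\chi\Big(\sum_{l\ge k}\chi_2(t_l)^2\Big)\Big],\qquad B=\sum_{k=1}^Jb_k\big[s_k+\chi_4(s_k)(1+t_k)\big],$$
$$F=q(y)+\sum_{k=1}^J\big(q(z_k)-C_1\psi(t_k)\big)-B.$$
Let $F^{(i)}$ be the same function with $w_j=0$ for all $j>i$.

The support of $b_k$ lies in $\{t_{k-1}\ge0.4,\ t_l\le0.3\ \forall l\ge k\}$, with the first condition omitted for $k=1$. These closed sets are disjoint, so near any point at most one term of $B$ is nonzero. The derivatives of the outer $\chi$ vanish unless $\sum_{l\ge k}\chi_2(t_l)^2\le1$. In that region the sum has bounded gradient and a bounded diagonal Hessian.

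Thus $B$, as a function of $(s,t)\in[-1,1]^{2J}$, has gradient and Hessian bounded in norm by an absolute constant. Take $C_1$ to be that constant plus $1$. Since the blocks are disjoint, $F$ and every $F^{(i)}$ satisfy
$$\|\nabla^2F\|\le C_2,\qquad\|\nabla F\|_\infty\le Cm^{-1/2}\le Cd^{-1/4},\qquad F(0)-\inf F\le CJ.$$
Moreover, $F^{(2k-1)}-F^{(2k-2)}=-b_k[s_k+\chi_4(s_k)]$, evaluated with $t_l=0$ for $l\ge k$. Therefore
$$\|\nabla F^{(2k-1)}-\nabla F^{(2k-2)}\|\le C.\tag{10}$$

The hard objective is
$$f(x)=\frac{C_2(100\varepsilon)^2}{L}\,F\Big(\frac{Lx}{100\,C_2\,\varepsilon}\Big),$$
so $\nabla f=100\varepsilon\nabla F$. For small $c$ and large $C_0$, it satisfies A.2, A.3 and $\|\nabla f\|_\infty\le(\varepsilon/d)^{1/4}=e^{-\ell/4}$. We work in the coordinates of $F$ from now on.

**Stationary points.** We claim that $\|\nabla F\|\le0.01$ implies $t_J>1/2$.

If $t_k\ge0.2$, then $C_1\psi'(t_k)+\partial_{t_k}B\ge1$, and (9) gives $t_k>1/2$. So every $t_k$ is below $0.2$ or above $1/2$.

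Suppose $t_J<0.2$. Let $k-1$ be the last index with $t_{k-1}>1/2$, taking $k=1$ if there is none. Then $b_k\equiv1$ near the point. Applying (9) to the block $y$, with $\lambda=1+\chi_4'(s_k)(1+t_k)$, gives $s_k>1/2$. Applying it to $z_k$, with $\lambda=C_1\psi'(t_k)+1$, then gives $t_k>1/2$. This contradicts the choice of $k$.

**Revealing the vectors in order.** Say that a point *hits* $w_j$ if the corresponding $s_k$ or $t_k$ is at least $0.1$. The functions $\psi,\chi_2,\chi_4$ vanish below $0.1$. Hence, if a point hits no $w_j$ with $j\ge i$, then $F=F^{(i)}$ near that point.

Treat the output as one more query, and consider a modified interaction with a pointer $i$, initially $1$. When a query hits $w_i$, the pointer increases by one. Each query is answered using $F^{(i)}$, with the updated pointer. Call a query *bad* if it hits some $w_j$ whose index exceeds the pointer before the update. The modified and true interactions can be coupled to agree until the first bad query.

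Let $N=\lfloor c'd/(I\varepsilon^2)\rfloor$ for a small constant $c'$, and suppose that $T+1\le JN/2$. By (5), $N\ge1$, $\log(J^2N)\le4\ell$, and $m/\ell$ exceeds any prescribed constant once $C_0$ is large. In the modified interaction, the vectors beyond the pointer are independent of the history. A bad query therefore occurs with probability at most $J^2Ne^{-m/200}\le0.1$.

When the pointer reaches $2k-1$, the vector $w_{2k-1}$ is still uniform given the history and the earlier vectors. By (10), an answer from $F^{(2k-1)}$ has KL divergence at most $CI\varepsilon^2$ from an answer from $F^{(2k-2)}$. Apply (8) in the block $y$. For small $c'$, the pointer advances within the next $N$ queries with probability at most $0.1$. Call such a stage *short*. By Markov's inequality, the probability that at least $J/2$ of the odd stages are short is at most $0.2$.

A successful output hits $w_{2J}$. Without a bad query, this requires completing all $J$ odd stages within $JN/2$ queries, so at least $J/2$ of them are short. The success probability, averaged over the $w_j$, is thus at most $0.3$. ∎

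### B.7 Proof of Theorem 2

By Lemma 3, the estimate in Algorithm 1 satisfies
$$\mathbb EG=\nabla f(x_t),\qquad \mathbb E\|G\|^2\le C\big(d/n+\sqrt n\,\|\nabla f(x_t)\|^2\big)$$
given $x_t$. For $\eta\le c/(L\sqrt n)$, smoothness gives
$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\frac\eta2\,\mathbb E\|\nabla f(x_t)\|^2+\frac{CL\eta^2d}n.$$
Summing over $t$ proves the rate. In regime (5) we have $\sqrt n\le d/(n\varepsilon^2)$, so Markov's inequality gives the upper bound on rounds. For $n<7$, use SGD with the unbiased estimate of $Q_n$ from Lemma 4.

For the lower bound, let $f_i=f$, and let all coordinates of all stochastic gradients be independent signs. Two signs with means $\beta,\beta'\in[-\frac12,\frac12]$ satisfy
$$\mathrm{KL}\le\frac{(\beta-\beta')^2}{1-\beta'^2}\le\frac43(\beta-\beta')^2.\tag{11}$$
So Lemma 6 applies with $I=2n$, even when all stochastic gradients are observed. ∎

### B.8 Proof of Theorem 1

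**Lower bounds.** Theorem 2 already gives $cKd/(n\varepsilon^2)$ under both assumptions. We may therefore assume that $\kappa$ exceeds a large constant.

Let $k$ be the largest odd integer at most $c\kappa$. For small $c$,
$$k\log(45n/k)\le\ell/20.$$
Indeed, the left side increases with $k$, so it suffices to check $k=c\kappa$. If $\kappa=n$, use $n\le\ell/\log2$. Otherwise, with $x=n/\ell$, the left side equals
$$c\ell\,\frac{\log\big(45x\log(2+x)/c\big)}{\log(2+x)}\le c\ell\Big(2+\frac{\log(45/c)}{\log2}\Big).$$
Lemma 1 therefore applies whenever $|\alpha|,|\mu|\le e^{-\ell/4}$.

Again let all coordinates of the stochastic gradients be independent signs. Under any symmetric noise, the coordinates of the vote are then independent, with means of the form $M(\rho p)$.

For (a), take $f$ from Lemma 6 and set
$$f_i(x)=\gamma_i\sum_jx(j)+\Lambda_if(x).$$
These functions average to $f$ and satisfy A.1. By Lemma 1 and (11), Lemma 6 applies with $I=6n/k^2$. It gives the lower bound $cKdk^2/(n\varepsilon^2)$.

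For (b), use a single block of size $d$ with a uniform $w\in\{\pm d^{-1/2}\}^d$. Put $\varepsilon'=100\varepsilon$ and
$$f_i(x)=\gamma_i\sum_jx(j)+\frac{\varepsilon'^2}L\,q(Lx/\varepsilon')-\frac{\Lambda_i\varepsilon'}2\langle w,x\rangle.$$
Each $f_i$ is convex and $L$-smooth. Their average has gap at most $\varepsilon'^2/L\le\Delta$ and gradient $\varepsilon'(\nabla q-w/2)$. Success therefore requires $\langle w,\nabla q\rangle\ge0.49$ at the output.

In coordinate $j$, Lemma 1 applies with $\alpha=\varepsilon'\partial_jq$ and $\mu=-\varepsilon'w(j)/2$. By (11), each vote has KL divergence at most $Cn\varepsilon^2/k^2$ from the vote obtained with $w=0$. Now (8) gives the lower bound $cdk^2/(n\varepsilon^2)$. Combined with Theorem 2, this proves the lower bound in (b).

**Upper bounds.** If $n$ is bounded by a constant, SGD with the estimate of $Q_n$ suffices. So let $n$ be large. We take $S=\lceil100K\rceil$ steps of length at most $\eta=\varepsilon/(10L)$ and output a uniformly random iterate.

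*A test for regularity.* At each step, use $C\sqrt n\log(dS)\le Cd/(n\varepsilon^2)$ votes at $\rho=1/2$. With probability at least $0.9$, all empirical means, over all steps and coordinates, are accurate to $n^{-1/4}/2$. For the analysis, replace any inaccurate mean by its expectation. This changes the run with probability at most $0.1$.

Flag a coordinate if its empirical mean exceeds $n^{-1/4}$ in absolute value. The Berry–Esseen theorem for independent bounded summands gives
$$\Big|M(p/2)-\mathrm{erf}\Big(\frac{\sum_ip_i}{2\sqrt2\,\sigma}\Big)\Big|\le\frac C{\sqrt n},\qquad\sigma^2=\sum_i(1-p_i^2/4)\in[3n/4,n].$$
For large $n$, an unflagged coordinate therefore has $p\in\mathcal P$. A flagged coordinate has $|\bar p|\ge1/n\ge\varepsilon$, and $\bar p$ has the sign of the empirical mean.

*Descent.* If some coordinate is flagged, move by $\eta$ against its sign and put $E_t=0$. Otherwise $x_t$ is regular. Compute an estimate $G_t$, put $E_t=\|G_t-\nabla f(x_t)\|$, and move by $-\eta G_t/\|G_t\|$, staying put if $G_t=0$. In all cases,
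$$f(x_{t+1})\le f(x_t)-\eta\big(\min\{\|\nabla f(x_t)\|,\varepsilon\}-2E_t-\varepsilon/20\big).$$
If $\mathbb EE_t\le\varepsilon/40$ for all $t$, summing gives $\mathbb E\min\{\|\nabla f(\hat x)\|,\varepsilon\}\le\varepsilon/5$. The algorithm then succeeds with probability at least $0.7$.

Lemma 5 provides this accuracy with $C\kappa^2d/(n\varepsilon^2)$ votes per step. This proves (a).

*Reusing estimates under Assumption 2.* Choose $R$ with $3^{R-1}\le\kappa<3^R$. For $0\le l<R$, let $Z_l(x)\in\mathbb R^d$ be $Q_{3^l}$ applied in every coordinate. Put $Z_{-1}=0$, $Z_R=\nabla f$ and $Y_l=Z_l-Z_{l-1}$, so that $\nabla f=\sum_{l=0}^RY_l$.

For regular $x,x'$, Lemmas 2(a) and 4 give
$$\|Y_l(x)-Y_l(x')\|\le C2^{-3^{l-1}}\Big(\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\Big)^{1/2}\le CL\,2^{-3^{l-1}}\|x-x'\|.$$

Let $\theta_l=(2^{-l}+2^{l-R})/4$, so that $\sum_l\theta_l\le1$. For each $l$, divide the steps into fixed blocks of length $\lceil c\,\theta_l2^{3^{l-1}}\rceil$. At the first unflagged step of a block, estimate $Y_l$ with root mean squared error at most $\theta_l\varepsilon/100$. By Lemmas 4 and 5, this costs $C9^ld/(n\theta_l^2\varepsilon^2)$ votes. The term $\varepsilon/\sqrt d$ in Lemma 5 is harmless, since it occurs only for $l=R$ and $\theta_R\ge1/4$.

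Reuse this estimate at the remaining unflagged steps of the block. For small $c$, $Y_l$ changes between those steps by at most $\theta_l\varepsilon/100$. Taking $G_t$ to be the sum of the current estimates gives $\mathbb EE_t\le\varepsilon/50$.

The total number of votes is at most
$$\frac{Cd}{n\varepsilon^2}\sum_{l=0}^R\frac{9^l}{\theta_l^2}\Big(1+\frac{S\,2^{-3^{l-1}}}{\theta_l}\Big)\le\frac{Cd}{n\varepsilon^2}\Big(\sum_{l=0}^R9^l4^{R-l}+S\sum_{l\ge0}72^l\,2^{-3^{l-1}}\Big)\le\frac{Cd\,(\kappa^2+K)}{n\varepsilon^2}.$$
This proves (b). Corollary 1 follows because $\ell\ge n$ implies $\kappa\ge n/\log3$. ∎
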